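\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\acts}{\mathcal{A}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\hypo}{\mathcal{H}}
\newcommand{\past}{\mathcal{F}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\imdp}{\mathbb{M}}
\newcommand{\guess}{\widehat{M}_{t}}
\newcommand{\hells}{D^{2}_{H}}
\newcommand{\tsum}{\sum_{t=1}^{T}}
\newcommand{\reg}{\mathbf{REG}}
\newcommand{\dec}{\mathrm{dec}}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\title{A Short Proof of the Regret Bound for\\ Robust Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Appel and Kosoy proved that an unknown tabular robust Markov decision process can be learned online with regret $\tilde{\mathcal{O}}(H\sqrt{S^{3}AT})$ against its maximin value. We give an elementary proof, under the same assumptions, which yields the smaller bound $\tilde{\mathcal{O}}(HS\sqrt{AT})$. The learner is deterministic and acts greedily on Q-values that are prices in a subsidized betting market. The analysis uses telescoping sums and the inequality $\ln(1+x)\geq x-x^{2}$. It needs no transition model, decision-estimation coefficient, fixed point theorem, minimax theorem or concentration inequality. Like the original algorithm, ours is not computationally efficient.
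\end{abstract}

\section{Introduction}

Most regret bounds for episodic reinforcement learning assume that transitions follow one fixed law. A \emph{robust} Markov decision process (RMDP) drops this assumption. Each state-action pair has an unknown set of laws, and nature chooses among them anew at every visit. The learner competes with the reward that it could have guaranteed by knowing the sets.

Appel and Kosoy \cite{AK} developed a theory of regret for such multivalued models. We take as their main theorem the result whose proof fills seven of their fourteen appendices \cite[Corollary 3]{AK}: regret $\tilde{\mathcal{O}}(H\sqrt{S^{3}AT})$ is attainable on all 1-bounded RMDPs with horizon $H$, $S$ states and $A$ actions, over $T$ episodes. Three approaches to problems of this kind are known.

The first approach is V-learning, which runs a bandit algorithm at each state and passes optimistic value estimates backwards \cite{Tian,LLZR}. The estimates lag behind changes in nature's behavior, and the resulting worst-case bounds are of order $T^{2/3}$.

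The second approach, that of \cite{AK}, reduces decisions to estimation. The reduction is short, but applying it to RMDPs requires
\begin{itemize}
\item a bound on a decision-estimation coefficient, witnessed by a policy obtained from Kakutani's fixed point theorem;
\item a prediction market for entire transition kernels, with four kinds of bettors, analyzed in Hellinger distance;
\item a proof that the market's predictions are continuous in the policy.
\end{itemize}
Sun and Wang \cite{SW} adapt this estimator to a multi-agent problem. They retain the four kinds of bets, and let a single hypothesis cover a whole layer of states.

The third approach is due to Liu, Luo, Ratliff and Zhang \cite{LLRZ}. They obtain $\sqrt{T}$ regret, with high probability and against a stronger benchmark, in Markov games with simultaneous moves. We do not treat that harder problem.\footnote{In an RMDP nature sees the current action, so the corresponding game is turn-based. The distinction is pointed out in \cite{LLZR}.} Their proof runs mirror descent jointly over candidate value tables and their policies, with importance-weighted feedback. It solves a minimax problem in each episode to reweight the candidates at every state.

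Both $\sqrt{T}$ proofs work to reconcile errors at the states the learner visits with values at states it may not visit. We avoid this step. Each state-action pair is an asset in a market, and bettors receive a small subsidy for every share they hold, \emph{whether or not the pair is visited}. An underpriced pair then makes a correct bettor's wealth grow exponentially, while total wealth grows at most linearly. This bounds the underpricing of all pairs at once, and a greedy learner needs no other means of exploration. The complete proof is in Appendices A and B.

Several ingredients are borrowed. Setting forecasts so that bettors cannot become rich is defensive forecasting \cite{VTS}, used also in \cite{Garrabrant,AK}. From \cite{AK} we take the observation that only an optimal action and one discretized Bellman inequality matter at each state. Sharing a bettor across a layer, as in \cite{SW}, is what saves the factor $\sqrt{S}$. Bounding overestimation by the total allowance paid to bidders appears in the decision auctions of Oesterheld, Demski and Conitzer \cite{ODC}. Our subsidy is also related to Zhang's feel-good term \cite{Zhang} and Sutton's bonus for long-untried actions \cite{Sutton}. The multiplicative update and its logarithmic estimate come from \cite{CMS}, and the greedy telescoping step is standard in optimistic value iteration \cite{AOM}. Our contributions are the market of Section 2 and the bids that link its copies in Section 3.1.

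The general upper bound of \cite{AK}, their Theorems 1 and 2, is not used in this proof. We treat it separately in Section 3.2 and Appendix C, where its proof is also shortened.

\subsection{Notation and General Framework}

Write $x_{+}=\max(x,0)$, and $\Delta X$ for the probability distributions on $X$. The state and action sets $\states,\acts$ have finite sizes $S,A$. An RMDP $\imdp$ assigns a nonempty closed convex set $\imdp(h,s,a)\subseteq\Delta([0,1]\times\states)$ to each step $h\in\{0,\dots,H\}$, state $s$ and action $a$. The learner knows $\states,\acts,H,T$, but not $\imdp$.

In episode $t$ the learner announces a Markov policy $\pi_{t}$ and starts at a fixed state $s_{t,0}=s_{0}$. At step $h$ it takes an action $a_{t,h}$ according to $\pi_{t}$. Nature then draws the reward and next state $(r_{t,h},s_{t,h+1})$ from some member of $\imdp(h,s_{t,h},a_{t,h})$. Its choice may depend on the entire past, including $\pi_{t}$ and the current episode.\footnote{In \cite{AK} there is only one action at step $0$. This is the special case in which $\imdp(0,s,a)$ does not depend on $s,a$.}

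Define $V^{*}_{H+1}=0$ and
\[V^{*}_{h}(s):=\max_{a}\min_{\mu\in\imdp(h,s,a)}\expec_{(r,s')\sim\mu}\left[r+V^{*}_{h+1}(s')\right].\]
This is the maximin value of the process started at $(h,s)$. Indeed, by backward induction, the maximizing actions secure at least this much, and the minimizing distributions hold every policy to at most this much. The regret of an algorithm is
\[\reg(\mathrm{Alg},\imdp,T):=\sup_{\text{nature}}\left(T\,V^{*}_{0}(s_{0})-\expec\left[\tsum\sum_{h=0}^{H}r_{t,h}\right]\right).\]

\begin{defi}[1-Bounded RMDP]
$\imdp$ is 1-bounded if $V^{*}_{h}(s)\leq 1$ for all $h,s$.
\end{defi}

Equivalently, nature can hold the expected remaining reward to at most $1$ from every starting point. This is the condition of \cite{AK}, in the form used in the proof of their Corollary 3. The reward actually collected in an episode may be as large as $H+1$.

\section{Robust Online Pricing}

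Consider $K$ assets and $N$ bettors. In round $t$, each bettor $B$ states a real-valued bid $b^{B}_{t}(k)\leq 1$ for each asset $k$, and the market posts prices $q_{t}(k)$. One asset $k_{t}$ is then selected, after which its payoff $y_{t}\in[0,2]$ is drawn. The bids, the selection and the law of the payoff may depend on everything that precedes them. Let $\past_{t}$ denote the history just before $y_{t}$ is drawn.

\begin{defi}[Sound Bettor]
$B$ is sound if $\expec[y_{t}\mid\past_{t}]\geq b^{B}_{t}(k_{t})$ almost surely for all $t$.
\end{defi}

In the market below, a bettor's demand for an asset is its wealth times the excess of its bid over the price. One share of each asset is on offer, and the price rises from zero until demand no longer exceeds supply. Every share earns a subsidy of $\eps/K$. The share of the selected asset also earns its payoff minus its price.

\begin{algorithm}[ht]
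\DontPrintSemicolon
\caption{Subsidized Market}
\textbf{Parameters:} $K$ assets, $N$ bettors, subsidy $\eps\in(0,1]$\;
$w_{1}(B)\gets 1/N$ for every $B$\;
\For{$1\leq t\leq T$}{
Receive the bids $b^{B}_{t}(k)$\;
$q_{t}(k)\gets$ the least $q\geq 0$ with $\sum_{B}w_{t}(B)\,(b^{B}_{t}(k)-q)_{+}\leq 1$\;
$u^{B}_{t}(k)\gets(b^{B}_{t}(k)-q_{t}(k))_{+}$\;
Post the prices and receive $k_{t},y_{t}$\;
$z_{t}(k)\gets\eps/K+\mathbf{1}_{k=k_{t}}\,(y_{t}-q_{t}(k))$\;
$w_{t+1}(B)\gets w_{t}(B)\left(1+\frac{1}{10}\sum_{k}u^{B}_{t}(k)z_{t}(k)\right)$\;
}
\end{algorithm}

Demand is continuous in $q$ and vanishes at $q=1$. Hence the prices exist, and $q_{t}(k)$ and $u^{B}_{t}(k)$ lie in $[0,1]$.

\begin{prop}
The subsidized market has the following properties.
\begin{enumerate}
\item[(a)] On every history, $\tsum(q_{t}(k_{t})-y_{t})\leq\eps T+10$.
\item[(b)] If $B$ is sound, then $\expec\left[\tsum\sum_{k}u^{B}_{t}(k)\right]\leq\frac{20K}{\eps}\ln(N(T+1))$.
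\end{enumerate}
\end{prop}

Part (a) bounds the overpricing of the selected assets. Part (b) bounds the underpricing of \emph{all} assets relative to a sound bettor, including assets that are never selected.

\section{Regret Bounds}
\subsection{Tabular Episodic RMDPs}

We run one market for each step $h$, with assets $\states\times\acts$. Let $G=\{0,\frac{1}{T},\dots,1\}$. The bettors in each market are all triples
\[B=(\rho,v,v')\in\acts^{\states}\times G^{\states}\times G^{\states}.\]
Such a bettor claims that action $\rho(s)$ is worth at least $v(s)$ at state $s$, if the next state is valued by $v'$. The learner values the next state by its own function $V$, so the bettor lowers its bid by the most that this could cost:
\[\mathrm{bid}^{B}_{V}(s,a):=\begin{cases}v(s)-\max_{s'}\,(v'(s')-V(s'))_{+}&\text{if }a=\rho(s),\\ 0&\text{otherwise.}\end{cases}\]
This correction keeps a bettor with a true claim sound, whatever the other markets do. It also makes the errors of successive markets add, with no amplification.

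\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Market Value Iteration (MVI)}
\textbf{Parameters:} $\states,\acts,H,T$\;
$\Lambda\gets\ln(A(T+1))$, \quad $\eps\gets\min\big(1,\,8S\sqrt{A\Lambda/T}\big)$\;
Start markets $0,\dots,H$, each with subsidy $\eps$\;
\For{$1\leq t\leq T$}{
$V_{t,H+1}\gets 0$\;
\For{$h=H,\dots,0$}{
$Q_{t,h}\gets$ the prices in market $h$ when each $B$ bids $\mathrm{bid}^{B}_{V_{t,h+1}}$\;
$V_{t,h}(s)\gets\max_{a}Q_{t,h}(s,a)$, \quad $\pi_{t}(h,s)\gets$ the first maximizing action\;
}
Play $\pi_{t}$ for one episode\;
Report to each market $h$ the asset $(s_{t,h},a_{t,h})$ and payoff $y_{t,h}=r_{t,h}+V_{t,h+1}(s_{t,h+1})$\;
}
\end{algorithm}

All bids are at most $1$ and all payoffs lie in $[0,2]$, so Proposition 1 applies to each market.

\begin{theo}
For every 1-bounded RMDP $\imdp$ and every $T\geq 1$,
\[\reg(\mathrm{MVI},\imdp,T)\leq(H+1)\left(16\,S\sqrt{AT\ln(A(T+1))}+11\right).\]
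\end{theo}

This implies \cite[Corollary 3]{AK}. The number of bettors is exponential in $S$, so Theorem 1 does not settle the question in \cite{AK} about polynomial-time algorithms.

\subsection{General Hypothesis Classes}

This subsection is independent of Theorem 1. Now $\acts$ is any action set, $\obs$ is a set of observations, and $r:\acts\times\obs\to[0,1]$ is known. A model $M$ maps each action to a nonempty closed convex set $M(a)\subseteq\Delta\obs$, and $f^{M}(a)$ is the least expected reward over $M(a)$. In round $t$ the learner draws $a_{t}\sim p_{t}$ and sees $o_{t}\sim\theta_{t}(a_{t})$. Nature chooses $\theta_{t}$ from the past, subject to $\theta_{t}(a)\in M(a)$ for a true model $M$ in a known class $\hypo$. Regret is measured against $T\max f^{M}$.

An estimator outputs a model $\guess$ before each round. For a loss $\mathcal{L}\geq 0$, put $\ell_{t}(M)=\expec_{a\sim p_{t}}[\mathcal{L}(\guess,M,a)]$. Given $T$ and $\delta$, the estimator has \emph{inaccuracy bound} $\beta\geq 0$ and \emph{optimism bound} $\alpha\geq 0$ if each of
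\begin{equation}\label{eq:oracle}
\tsum\ell_{t}(M)\leq\beta,\qquad\tsum\expec_{a\sim p_{t}}\left[f^{\guess}(a)-f^{\theta_{t}}(a)\right]\leq\alpha
\end{equation}
holds with probability at least $1-\delta$, for every learner, true model and nature.

The fuzzy decision-estimation coefficient of \cite{AK} is
\[\dec_{\eps}(\hypo,\overline{M}):=\min_{p\in\Delta\acts}\sup_{\xi}\left\{\expec_{\xi,p}\big[\max f^{M}-f^{\overline{M}}(a)\big]\ \middle|\ \expec_{\xi,p}\big[\mathcal{L}(\overline{M},M,a)\big]\leq\eps^{2}\right\},\]
where $a\sim p$ and $M$ is integrated against a measure $\xi$ on $\hypo$ of mass at most $1$. Its supremum over $\overline{M}$ is $\dec_{\eps}(\hypo)$. Their version of the E2D algorithm of \cite{Foster} sets $\eps=\sqrt{\beta/T}$ and $\hypo_{t}=\{M\in\hypo:\sum_{i<t}\ell_{i}(M)\leq\beta\}$. It plays a distribution $p_{t}$ attaining $\dec_{\eps}(\hypo_{t},\guess)$.

\begin{theo}[{\cite[Theorem 1]{AK}}]
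For all $M\in\hypo$, $\reg(\mathrm{E2D},M,T)\leq 2T\dec_{\eps}(\hypo)+\alpha+2T\delta$.
\end{theo}

Our proof of Theorem 2 is only a condensed form of theirs. The saving is in the construction of an estimator, for which we rewrite their Robust Universal Estimator (RUE) as a single joint minimization.

Let $\hypo$ and $\obs$ be finite, $T\geq 3$, $\eta=\sqrt{\ln(2)/T}$, and $\hells(\mu,\nu)=1-\sum_{o}\sqrt{\mu(o)\nu(o)}$. Give each $M\in\hypo$ the weight $\zeta_{1}(M)=1/(2|\hypo|)$. Give a weight $\eps'\in(0,\frac12)$ to an extra model $U$ that always predicts the uniform distribution, and the remaining weight to a bettor $\bullet$. For each action $a$, minimize the continuous function
\[\Phi=2\sum_{M\in\hypo\sqcup\{U\}}\zeta_{t}(M)\,\hells(\mu,\nu_{M})+\eta\,\zeta_{t}(\bullet)\,\expec_{\mu}[r(a,\cdot)]\]
over the compact set of all $\mu\in\Delta\obs$ and $\nu_{M}\in M(a)$. Predict $\guess(a)=\mu$. After action $a$ and observation $o$, multiply the weights by
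\[g_{t}(M)=\sqrt{\nu_{M}(o)/\mu(o)}+\hells(\mu,\nu_{M}),\qquad g_{t}(\bullet)=1+\eta\left(\expec_{\mu}[r(a,\cdot)]-r(a,o)\right).\]

\begin{theo}[{\cite[Theorem 2]{AK}}]
RUE is well defined. For the loss $\min_{\nu\in M(a)}\hells(\guess(a),\nu)$, it has the bounds
\[\beta=\ln\frac{2|\hypo|}{\delta},\qquad\alpha=\frac{1}{\eta}\ln\frac{2}{1-2\eps'}+\eta T+\sqrt{2T\ln(1/\delta)}.\]
\end{theo}

As $\eps'\to 0$, $\alpha$ tends to $\sqrt{T}\big(2\sqrt{\ln 2}+\sqrt{2\ln(1/\delta)}\big)$, and the bound in \cite{AK} is stated in this limit. Joint minimization lets us vary one distribution at a time. We therefore never differentiate the distance to a set, which is the purpose of their Lemmas 1--4.

\appendix
\setcounter{theo}{0}
\setcounter{prop}{0}

\section{Market Bounds}

\begin{prop}
The subsidized market has the following properties.
\begin{enumerate}
\item[(a)] On every history, $\tsum(q_{t}(k_{t})-y_{t})\leq\eps T+10$.
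\item[(b)] If $B$ is sound, then $\expec\left[\tsum\sum_{k}u^{B}_{t}(k)\right]\leq\frac{20K}{\eps}\ln(N(T+1))$.
\end{enumerate}
\end{prop}

In round $t$, the wealth of a bettor $B$ is multiplied by $1+X_{t}/10$, where
\[X_{t}=m_{t}+u_{t}\,(y_{t}-q_{t}(k_{t})),\qquad m_{t}=\frac{\eps}{K}\sum_{k}u^{B}_{t}(k),\qquad u_{t}=u^{B}_{t}(k_{t}).\]
Here $m_{t},u_{t}\in[0,1]$ and $y_{t}-q_{t}(k_{t})\in[-1,2]$. Thus $X_{t}\geq-1$, and wealth stays positive.

\medskip\noindent\textbf{(a)} Let $W_{t}=\sum_{B}w_{t}(B)$ be the total wealth and $D_{t}(k)=\sum_{B}w_{t}(B)u^{B}_{t}(k)$ the demand for $k$. If $q_{t}(k)>0$, then $D_{t}(k)=1$, by continuity and the minimality of the price. If $q_{t}(k)=0$, then $D_{t}(k)\leq 1$ and $z_{t}(k)\geq 0$. Therefore
\[10\,(W_{t+1}-W_{t})=\sum_{k}D_{t}(k)z_{t}(k)\leq\sum_{k}z_{t}(k)=\eps+y_{t}-q_{t}(k_{t}).\]
Sum over $t$. Since $W_{1}=1$ and $W_{T+1}>0$, we get (a). Since the right side is at most $3$, we also get $W_{T+1}\leq T+1$.

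\medskip\noindent\textbf{(b)} Soundness gives
\[\expec[X_{t}\mid\past_{t}]\geq m_{t}+u_{t}\,(b^{B}_{t}(k_{t})-q_{t}(k_{t}))=m_{t}+u_{t}^{2}.\]
Also $X_{t}^{2}\leq(m_{t}+2u_{t})^{2}\leq 5(m_{t}^{2}+u_{t}^{2})\leq 5(m_{t}+u_{t}^{2})$. As $\ln(1+x)\geq x-x^{2}$ for $x\geq-\frac12$,
\[\expec\left[\ln(1+X_{t}/10)\mid\past_{t}\right]\geq\left(\frac{1}{10}-\frac{5}{100}\right)(m_{t}+u_{t}^{2})\geq\frac{m_{t}}{20}.\]
On every history, $\sum_{t}\ln(1+X_{t}/10)=\ln(Nw_{T+1}(B))\leq\ln(N(T+1))$. Taking expectations yields $\expec[\sum_{t}m_{t}]\leq 20\ln(N(T+1))$, which is (b). $\blacksquare$

\section{The RMDP Theorem}

\begin{theo}
For every 1-bounded RMDP $\imdp$ and every $T\geq 1$,
\[\reg(\mathrm{MVI},\imdp,T)\leq(H+1)\left(16\,S\sqrt{AT\ln(A(T+1))}+11\right).\]
\end{theo}

Regret is at most $T$. If $\eps=1$, then $T\leq 8S\sqrt{AT\Lambda}$ and we are done. So assume $\eps=8S\sqrt{A\Lambda/T}$, and fix any behavior of nature.

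\medskip\noindent\textbf{Each market has a sound bettor.} Put $v_{H+1}=0$. Going backwards, let $v_{h}(s)$ be
\[\max_{a}\min_{\mu\in\imdp(h,s,a)}\expec_{(r,s')\sim\mu}\left[r+v_{h+1}(s')\right]\]
rounded down to a multiple of $1/T$, and let $\rho_{h}(s)$ be a maximizing action. By induction,
\begin{equation}\label{eq:round}
0\leq v_{h}\leq V^{*}_{h}\leq v_{h}+\frac{H+1-h}{T}.
\end{equation}
Since $V^{*}_{h}\leq 1$, the triple $B_{h}=(\rho_{h},v_{h},v_{h+1})$ is a bettor. Define the learner's deficit by
\[d_{t,h}:=\max_{s}\,(v_{h}(s)-V_{t,h}(s))_{+}.\]
It is determined before episode $t$ is played, and $d_{t,H+1}=0$. In market $h$, $B_{h}$ bids $v_{h}(s)-d_{t,h+1}$ on each asset $(s,\rho_{h}(s))$, and $0$ on the others.

Let $\past_{t,h}$ be the history up to and including $a_{t,h}$. If $a_{t,h}=\rho_{h}(s_{t,h})$, then $V_{t,h+1}\geq v_{h+1}-d_{t,h+1}$ gives
\[\expec[y_{t,h}\mid\past_{t,h}]\geq\expec[r_{t,h}+v_{h+1}(s_{t,h+1})\mid\past_{t,h}]-d_{t,h+1}\geq v_{h}(s_{t,h})-d_{t,h+1}.\]
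For any other action, the bid is $0\leq y_{t,h}$. Hence $B_{h}$ is sound in market $h$.

\medskip\noindent\textbf{The values are not too low.} Write $u_{t,h}$ for the function $u^{B_{h}}_{t}$ of market $h$. For every $s$,
\[V_{t,h}(s)\geq Q_{t,h}(s,\rho_{h}(s))\geq v_{h}(s)-d_{t,h+1}-u_{t,h}(s,\rho_{h}(s)).\]
Thus $d_{t,h}\leq d_{t,h+1}+\sum_{s,a}u_{t,h}(s,a)$. Each market has $K=SA$ and $N=A^{S}(T+1)^{2S}$, so $\ln(N(T+1))\leq 3S\Lambda$. Summing over $h$ and $t$ and applying Proposition 1(b),
\begin{equation}\label{eq:low}
\expec\left[\tsum\big(v_{0}(s_{0})-V_{t,0}(s_{0})\big)\right]\leq\expec\left[\tsum d_{t,0}\right]\leq(H+1)\,\frac{60S^{2}A\Lambda}{\eps}.
\end{equation}

\medskip\noindent\textbf{The values are not too high.} The policy is greedy, so $Q_{t,h}(s_{t,h},a_{t,h})=V_{t,h}(s_{t,h})$. Telescoping within each episode and applying Proposition 1(a),
\begin{equation}\label{eq:high}
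\tsum\Big(V_{t,0}(s_{0})-\sum_{h=0}^{H}r_{t,h}\Big)=\sum_{h=0}^{H}\tsum\big(Q_{t,h}(s_{t,h},a_{t,h})-y_{t,h}\big)\leq(H+1)(\eps T+10).
\end{equation}

By \eqref{eq:round}, \eqref{eq:low} and \eqref{eq:high}, the regret is at most
\[(H+1)\left(1+\frac{60S^{2}A\Lambda}{\eps}+\eps T+10\right)=(H+1)\left(15.5\,S\sqrt{AT\Lambda}+11\right).\qquad\blacksquare\]

\section{General Upper Bounds}

\noindent\textbf{Proof of Theorem 2.} Write $\ell_{t}=\ell_{t}(M)$ and $D=\dec_{\eps}(\hypo)$. The zero measure shows that $D\geq 0$. When both bounds in \eqref{eq:oracle} hold, $M$ lies in every $\hypo_{t}$. The measure with mass $\eps^{2}/(\eps^{2}+\ell_{t})$ on $M$ is then feasible against $p_{t}$, so
\[\max f^{M}-\expec_{p_{t}}\big[f^{\guess}\big]\leq D\,(1+\ell_{t}/\eps^{2}).\]
(If $\eps=0$, then $\ell_{t}=0$, and mass $1$ gives the bound $D$.) Summing and using \eqref{eq:oracle} gives $\sum_{t}(\max f^{M}-\expec_{p_{t}}[f^{\theta_{t}}])\leq 2TD+\alpha$. On the remaining event, of probability at most $2\delta$, this sum is at most $T$. Take expectations. $\blacksquare$

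\bigskip\noindent\textbf{Proof of Theorem 3.} For $\mu,\nu,\theta\in\Delta\obs$, consider the right derivative of $2\hells((1-\tau)\mu+\tau\theta,\nu)$ at $\tau=0$. It is $-\infty$ if $\mu(o)=0<\theta(o)\nu(o)$ for some $o$, and is finite otherwise. If $\mu>0$ on the support of $\theta$, it equals
\begin{equation}\label{eq:deriv}
1-\hells(\mu,\nu)-\expec_{\theta}\left[\sqrt{\nu/\mu}\right].
\end{equation}
At a minimizer of $\Phi$, no feasible direction has a negative derivative. We use this twice.

First move $\mu$ towards the point mass at any $o$. Inductively $\zeta_{t}(U)>0$, so $\mu(o)>0$. The update is therefore defined, and $\zeta_{t+1}(U)>0$. By \eqref{eq:deriv}, the derivative of $\Phi$ is $\sum_{B}\zeta_{t}(B)(1-g_{t}(B))$, where $B$ ranges over the models and $\bullet$. As this is nonnegative, the total weight never increases. Hence
\begin{equation}\label{eq:wealth}
\prod_{t=1}^{T}g_{t}(B)\leq 1/\zeta_{1}(B)\quad\text{for every }B.
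\end{equation}

Next let $M$ be true, assume inductively that $\zeta_{t}(M)>0$, and move $\nu_{M}$ towards $\theta_{t}(a)\in M(a)$. Since $\mu>0$, we must have $\nu_{M}>0$ on the support of $\theta_{t}(a)$. So $\zeta_{t+1}(M)>0$ almost surely. Now \eqref{eq:deriv}, with its arguments exchanged, gives
\[\expec_{\theta_{t}(a)}\left[1/g_{t}(M)\right]\leq\expec_{\theta_{t}(a)}\left[\sqrt{\mu/\nu_{M}}\right]\leq 1-\hells(\mu,\nu_{M}).\]
The average over $a\sim p_{t}$ is at most $1-\ell_{t}(M)\leq e^{-\ell_{t}(M)}$. Thus $\prod_{t}\big(e^{\ell_{t}(M)}/g_{t}(M)\big)$ has expectation at most $1$. Markov's inequality and \eqref{eq:wealth} give the stated $\beta$.

Finally put $x_{t}=f^{\guess}(a_{t})-r(a_{t},o_{t})\in[-1,1]$. Since $\eta\leq\frac12$, applying $\ln(1+x)\geq x-x^{2}$ to \eqref{eq:wealth} for $\bullet$ gives $\eta\sum_{t}x_{t}-\eta^{2}T\leq\ln\frac{2}{1-2\eps'}$. The Azuma--Hoeffding inequality says that any adapted sequence in $[-1,1]$ satisfies
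\[\tsum\expec[x_{t}\mid\text{rounds before }t]\leq\tsum x_{t}+\sqrt{2T\ln(1/\delta)}\]
with probability at least $1-\delta$. The left side is the second sum in \eqref{eq:oracle}, so we obtain the stated $\alpha$. $\blacksquare$

\end{document}
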